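# Asymptotically Optimal Scale Selection for Point-Sampled Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The tangent of a curve known through noisy, unordered samples is commonly estimated by the principal eigenvector of a local scatter matrix. Unnikrishnan, Lalonde, Vandapel and Hebert bounded the perturbation of this eigenvector and chose the radius that minimizes their bound. For Gaussian weights, a case they left open, we replace the bound by an asymptotically exact expression for the angle to the true tangent. It remains valid at radii below the noise level. We then give a selection rule that needs no knowledge of the curvature, torsion, sampling density, noise level or smoothness. Its integrated error is at most $1+o(1)$ times that of the best radius chosen in hindsight for the same sample. This holds for all embedded closed curves of bounded curvature outside one explicit planar family, and an oracle inequality with leading constant one holds without exception. A local form of the rule finds the radius of least expected error at a given point.

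## 1 Introduction

Reconstructing a thin structure from a point cloud usually begins with an estimate of its tangent direction. Local principal component analysis (PCA) is the standard tool, and its accuracy is governed by the radius $r$ of the neighborhood. A small radius leaves too few points to average out the noise. A large one lets the bending of the curve tilt the estimate.

Unnikrishnan et al. [17] posed the problem of finding the radius at which the principal eigenvector is best aligned with the tangent. Their main result bounds the distance between the principal eigenvectors of the sample scatter matrix and of its expectation. It assumes a cubic curve model with constant curvature and torsion, uniform sampling, and a neighborhood defined by the unobserved arc length. Their algorithm minimizes this bound, given the noise level. Whether the resulting radius is close to the best one is examined only experimentally.

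In this paper we solve the selection problem asymptotically for PCA with Gaussian weights. We first determine the angular error, with its constants (Theorem 1). We then construct a radius $\hat r$ from the data alone such that, with high probability,
$$L(\hat r)\le(1+o(1))\inf_r L(r),$$
where $L(r)$ is the squared angular error actually incurred, averaged along the curve (Theorem 2). The infimum runs over the wide range of radii specified in Section 2. No other way of choosing a radius in that range can gain a constant factor, even with access to the true curve.

### 1.1 Related work

Minimizing an error bound over the radius was proposed for normal estimation by Mitra et al. [12]. The closest later work is by Kaslovsky and Meyer [7]. They give a non-asymptotic upper bound for a uniformly sampled quadratic patch of any dimension, at radii above the noise level. They denoise the base point and select the minimizer of their bound. Noise-free error bounds appear in [13, 16].

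Chen, Li and Yao [3] show that the Hessian of the noisy log-density recovers the tangent space of a uniformly sampled $C^6$ manifold with error $O(\sigma^2)$, where $\sigma$ is the noise level. A Gaussian-weighted scatter matrix has the same eigenvectors as the log-Hessian of a Gaussian kernel density estimate. For curves, Theorem 1 identifies the coefficient of this $\sigma^2$ term, together with the sampling variance.

A second line of work concerns worst-case rates. Aamari and Levrard [1] obtain minimax rates by local polynomial fitting, under bounded normal noise. Divol [5] gives a data-driven scale that attains the minimax rate up to a constant factor for essentially noiseless data. Neither result compares the chosen scale with the best scale for the curve at hand. To our knowledge, no earlier rule for tangent estimation has been proved to match that scale. As the survey [11] points out, manifold learning lacks an evident criterion to cross-validate.

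Our form of optimality is that of Stone's theorem for density estimation [14]; see [8] for density derivatives. Several ingredients of the rule are borrowed:

- Comparing estimators in pairs, or with an overfitted estimator, comes from [6, 10].
- The min–max form of the comparison is used in [2].
- Our reference estimator is an iterated form of Tukey's twicing [15].
- Extrapolation to zero noise variance is the idea of SIMEX [4].

### 1.2 Approach and paper outline

The argument has the following steps.

1. We state the curve model and define the error (Section 2).
2. We show that the population eigenvector is, to first order, the tangent smoothed along the curve with variance $t=r^2+\sigma^2$, plus a density term (Section 3).
3. We linearize the sample eigenvector and compute its variance (Section 4). This gives the angular error (Section 5).
4. We combine eigenvectors at the variances $t,2t,\dots,Nt$ into a reference field. On a rough curve this field need not be more accurate than PCA itself. However, its error is nearly orthogonal to the difference between two PCA fields, which is enough to decide which of the two is better (Section 6).

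The appendices contain the facts about smoothing and concentration that we use.

## 2 Curve model

Let $\gamma:\mathbb R/\ell\mathbb Z\to\mathbb R^d$, $d\ge2$, be parameterized by arc length. Write $T=\gamma'$, $\kappa=|T'|$ and $\Pi=I-TT^\top$. We observe
$$Y_i=\gamma(S_i)+\sigma Z_i,\qquad i=1,\dots,n,\tag{1}$$
where the $S_i$ have density $f$, the $Z_i$ are standard normal in $\mathbb R^d$, and all are independent. For some constant $K$ we assume the following.

1. The length satisfies $1/K\le\ell\le K$, the tangent $T$ is $K$-Lipschitz, and $|\gamma(s+\theta)-\gamma(s)|\ge|\theta|/K$ for $|\theta|\le\ell/2$. The curvature need not be continuous.
2. The density satisfies $f\ge1/K$, and $f'$ is $K$-Lipschitz. We put $a=f'/f$.
3. The noise level may depend on $n$ and satisfies $0\le\sigma\le q:=e^{-\sqrt{\log n}}$. This allows $\sigma=n^{-p}$ for every $p>0$.

For a center $y$ and a radius $r$, let $w=\exp(-|Y-y|^2/2r^2)$. We denote the sample average by $\hat{\mathbb E}$, and the weighted average by $\hat{\mathbb E}_w[\,\cdot\,]=\hat{\mathbb E}[w\,\cdot\,]/\hat{\mathbb E}w$. Set
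$$\hat\mu=\hat{\mathbb E}_wY,\qquad \hat\Sigma=\hat{\mathbb E}_w(Y-\hat\mu)(Y-\hat\mu)^\top,\tag{2}$$
and let $\hat u(y,r)$ be a unit principal eigenvector of $\hat\Sigma$. Symbols without hats denote population versions. As in [17], the error is measured at centers on the curve:
$$\mathrm{MSE}(r,s)=\mathbb E\sin^2\angle\big(\hat u(\gamma(s),r),T(s)\big),\qquad L(r)=\int\sin^2\angle\big(\hat u(\gamma(s),r),T(s)\big)f(s)\,ds.\tag{3}$$

**Scales.** Put
$$\Lambda=\log n,\qquad \varepsilon=q^{1/20},\qquad N=\lceil\Lambda^{1/3}\rceil,\qquad r_0=1/(nq).$$
The competing radii form the interval $\mathcal I=[r_0+\sigma/\Lambda,\ q]$. We carry out the analysis on the larger interval $\mathcal I^+=[(r_0+\sigma/\Lambda)/2,\ \varepsilon^{17}]$. To each $r\in\mathcal I^+$ we attach
$$t=r^2+\sigma^2,\quad \alpha=r^2/t,\quad \delta=(nr)^{-1/2},\quad \zeta=\sigma+r^2,\quad v=\zeta\delta/r.\tag{4}$$
Then $\sigma\le2\Lambda r$, $\delta\le2\varepsilon^{10}$ and $v^2\ge r/n$.

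**Conventions.** The constants $c,C$, and those in $O(\cdot)$, depend only on $K$ and $d$. We take $n$ large in terms of $K$ and $d$. We write $x\prec y$, or $x=\tilde O(y)$, if $|x|\le C^Ny$. Thus $2^N$ and all fixed powers of $\Lambda$ are $\tilde O(1)$, while $C^N\varepsilon^p\to0$ for every $p>0$. In particular $\sqrt t\prec r$, $\zeta\prec r$ and $v\prec\delta$.

A quantity is *negligible* if it is at most $e^{-c\Lambda^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. An intersection of $n^C$ such events also holds w.o.p. For functions of $s$, $\|\cdot\|$ is the norm of $L^2(ds)$.

## 3 The weighted covariance matrix for curves

Let $\phi_t$ be the $\mathcal N(0,t)$ density, let $H_t$ be convolution with $\phi_t$ in arc length, and let $Q_t=I-H_t$. Define
$$M_t=H_tT+t\,a\,H_tT',\qquad e_t=M_t/|M_t|,\qquad \beta_t=\Pi M_t,\qquad B(t)=\|Q_tT\|.\tag{5}$$
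Lemma A.1 lists their elementary properties.

We call $(y,r)$ *admissible* if $r\in\mathcal I^+$ and $y=\gamma(s)+\nu$, where $\gamma(s)$ is a nearest point of the curve and $|\nu|\le\varepsilon r$. We call $s$ the *foot* of $y$. Note that $\nu\perp T(s)$. In Sections 3 and 4 we fix an admissible pair, and $T,\Pi,a,f$ without an argument are evaluated at its foot.

### 3.1 Moments and covariances

Let $\pi$ be the distribution along the curve with density proportional to $f(\cdot)\,e^{-|\gamma(\cdot)-y|^2/2t}$. The usual formula for a product of Gaussian densities gives
$$\mathbb Ew=\alpha^{d/2}\!\int e^{-|\gamma(s')-y|^2/2t}f(s')\,ds',\qquad \mu=y+\alpha(\mathbb E_\pi\gamma-y),\qquad \Sigma=\alpha\sigma^2I+\alpha^2\operatorname{Cov}_\pi\gamma.\tag{6}$$
The eigenvectors of $\Sigma$ therefore depend on $r$ and $\sigma$ only through $t$. Put $W=\sqrt{2\pi}\,fr\alpha^{(d-1)/2}$ and $g=\alpha^2t$.

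**Lemma 1.** *We have $\mathbb Ew=W(1+O(\varepsilon))$ and $\mu=\gamma(s)+(1-\alpha)\nu+O(t)$. The largest eigenvalue of $\Sigma-\alpha\sigma^2I$ is $g(1+O(\varepsilon))$, and the others are $O(t^2)$. With a suitable sign, the principal eigenvector is*
$$u=e_t(s)+O(\varepsilon t).$$

*Proof.* Let $\Delta(\theta)=\gamma(s+\theta)-\gamma(s)$. Since the tangent is a Lipschitz unit vector,
$$|\Delta|^2=\theta^2+O(\theta^4),\qquad\langle\Delta,T\rangle=\theta+O(|\theta|^3),\qquad\Pi\Delta=O(\theta^2).$$
Hence $|\Delta-\nu|^2-|\nu|^2=\theta^2+O(\theta^4+|\nu|\theta^2)$. By Assumption 1 this quantity is at least $c\theta^2$ for $|\theta|\le\ell/2$. Also $f(s+\theta)=f\,(1+a\theta+O(\theta^2))$ and $t+|\nu|\le2\varepsilon\sqrt t$. These facts give the formula for $\mathbb Ew$. They also show that the density of $\theta$ under $\pi$, extended by zero to $\mathbb R$, is
$$\phi_t(\theta)(1+a\theta)+O(\varepsilon\sqrt t)\,t^{-1/2}e^{-c\theta^2/t}.\tag{7}$$

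It follows that $\mathbb E_\pi\langle\Delta,T\rangle=at+O(\varepsilon t)$ and $\mathbb E_\pi\Pi\Delta=\Pi\int\Delta\phi_t+O(t^{3/2})=O(t)$. This gives the formula for $\mu$.

Split $\operatorname{Cov}_\pi\gamma$ along $T$ and $T^\perp$. By (7), the tangential entry is $t(1+O(\varepsilon\sqrt t))$ and the normal block is $O(t^2)$. The mixed block is
$$\Pi\int\Delta(\theta)\big[\theta+a(\theta^2-t)\big]\phi_t(\theta)\,d\theta+O(\varepsilon t^2)=t\beta_t(s)+O(\varepsilon t^2).$$
Here we integrated by parts, using $\theta\phi_t=-t\phi_t'$ and $(\theta^2-t)\phi_t=t^2\phi_t''$.

Since $\beta_t=O(\sqrt t)$, the largest eigenvalue of $\operatorname{Cov}_\pi\gamma$ is $t(1+O(\varepsilon\sqrt t))$. The others are $O(t^2)$ by the min–max principle. The normal part of the eigenvector equation now gives $\Pi u=\beta_t+O(\varepsilon t)$. Finally $\Pi e_t=\beta_t+O(t^{3/2})$, and both $u$ and $e_t$ are unit vectors close to $T$. ∎

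### 3.2 Estimators of the covariance matrix

Here and in Section 4 the sample may have any size $n'\le n$ with $n\prec n'$. Let $P=I-uu^\top$, and use the coordinates
$$x=\langle Y-\gamma(s),u\rangle,\qquad z=P(Y-\gamma(s)),\qquad\bar z=\mathbb E_wz.$$

The *window* is the event that $|S-s|\le\Lambda^3r$ and $|Z|\le\Lambda$. It has probability $\tilde O(r)$. On it, $x\prec r$ and $z\prec\zeta$, because $u=T+O(\sqrt t)$.

The event $|Z|>\Lambda$ has negligible probability, and $w|x|^j|z|^k$ is bounded for $j+k\le2$. Elsewhere outside the window, $|Y-y|\ge c\Lambda^3r$, so $w|x|^j|z|^k$ is negligible. We may therefore restrict all sums and expectations to the window.

Since $r\prec\mathbb Ew$, Bernstein's inequality gives w.o.p.
$$\hat{\mathbb E}w=(1+\tilde O(\delta))\,\mathbb Ew,\qquad(\hat{\mathbb E}_w-\mathbb E_w)\big[x^jz^{\otimes k}\big]\prec r^j\zeta^k\delta\quad(j+k\le2).\tag{8}$$
With Lemma 1, this implies
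$$\hat\mu=\mu+\tilde O(r\delta),\qquad\hat\Sigma=\Sigma+\tilde O(r^2\delta),\qquad\lambda_{\min}(\hat\Sigma)=\alpha\sigma^2+\tilde O(r^4+r^2\delta).\tag{9}$$

## 4 Perturbation of the principal eigenvector

The first-order perturbation is
$$\xi=\hat{\mathbb E}\chi,\qquad\chi=\frac{w\,x\,(z-\bar z)}{gW}.\tag{10}$$
It has mean zero because $P\Sigma u=0$. On the window $\chi\prec\zeta/r^2$, so Bernstein's inequality gives $\xi\prec v$ w.o.p.

**Lemma 2.** *W.o.p. the spectral gap of $\hat\Sigma$ is at least $g/2$ and, with a suitable sign,*
$$\hat u=e_t(s)+\xi+\tilde O\big(\varepsilon(t+v)\big).$$

*Proof.* By Lemma 1 and (8), $\hat{\mathbb E}_wx\prec\varepsilon r$. Hence
$$P\hat\Sigma u=\hat{\mathbb E}_w[x(z-\bar z)]-(\hat{\mathbb E}_wx)(\hat{\mathbb E}_wz-\bar z)=g\big(\xi+\tilde O(\varepsilon v)\big).$$
By Lemma 1 and (9), $\hat\Sigma-\alpha\sigma^2I=g(uu^\top+\tilde O(\varepsilon))$, which gives the gap. Applying $P$ to the eigenvector equation yields $P\hat u=\xi+\tilde O(\varepsilon v)$. Then $\langle\hat u,u\rangle=1-\tilde O(v^2)$, and Lemma 1 completes the proof. ∎

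The variance of $\chi$ is described by
$$V(r,s)=\frac1{4\sqrt\pi f(s)}\left[\frac{(d-1)\sigma^2}{r^3}A+\frac7{16}\,r\,|H_tT'(s)|^2\right],\qquad A=\left(\frac{t^2}{r^2(r^2+2\sigma^2)}\right)^{\frac{d+1}2}.\tag{11}$$
Note that $1\le A\prec1$. We measure the departure of the curve from a parabola by
$$F_r(s)=t+\frac1r\int_{|\theta|\le2\Lambda^3r}\big(|Q_tT|+t\,|(H_tT)''|\big)(s+\theta)\,d\theta.\tag{12}$$
Lemma A.1 and Minkowski's inequality give $F_r\prec r$ and $\|F_r\|\prec B(t)$.

**Lemma 3.** *Whenever $|s'-s|\le r$,*
$$\mathbb E|\chi|^2/n=V(r,s)/n+\tilde O\big(\varepsilon(v^2+F_r(s')^2)\big).$$

*Proof.* Write $F=F_r(s')$ and $k=P\,(H_tT')(s)$. By Lemmas 1 and A.1,
$$P\,(H_tT)(s)=O(t),\qquad |k|^2=|H_tT'(s)|^2+O(t).$$
In $\Delta(\theta)=\int_0^\theta(Q_tT+H_tT)(s+\theta')\,d\theta'$, expand $H_tT$ to first order with integral remainder. On the window this gives $P\Delta(\theta)=k\theta^2/2+\tilde O(rF)$. By (6), (7) and $(1-\alpha)|\nu|\le\varepsilon\sigma$, it follows that $\bar z=kr^2/2+\tilde O(\varepsilon\zeta+rF)$.

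Let $\theta=S-s$, and put
$$x_0=\theta+\sigma\langle Z,u\rangle,\qquad w_0=\exp\big(-(x_0^2+\sigma^2|PZ|^2)/2r^2\big).$$
On the window, $x=x_0+\tilde O(r^2)$, $\theta^2=x_0^2+\tilde O(\sigma r)$ and $w=w_0(1+\tilde O(\varepsilon))$. Therefore
$$wx(z-\bar z)=w_0x_0\big[\sigma PZ+\tfrac12k(x_0^2-r^2)\big]+\tilde O\big(r(\varepsilon\zeta+rF)\big).$$
Since $rF\prec\zeta$, dropping the remainder changes $\mathbb E|\chi|^2/n$ by $\tilde O(\varepsilon v^2+\delta vF)$. Replacing $f(s+\theta)$ by $f(s)$ and removing the restriction to the window costs a further $\tilde O(\varepsilon v^2)$.

Now $x_0$ is integrated against Lebesgue measure, independently of $PZ$. The cross term vanishes by symmetry. With $\vartheta=r^2/(r^2+2\sigma^2)$, the remaining Gaussian integrals give
$$\frac f{(gW)^2}\left[\frac{\sqrt\pi}2(d-1)\sigma^2r^3\vartheta^{\frac{d+1}2}+\frac{7\sqrt\pi}{32}|k|^2r^7\vartheta^{\frac{d-1}2}\right].$$
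Since $(gW)^2=2\pi f^2r^6\alpha^{d+1}$, this is (11) with $|k|^2A/\vartheta$ in place of $|H_tT'|^2$. As $A/\vartheta=1+\tilde O(\sigma^2/r^2)$, the difference is $\tilde O(\varepsilon nv^2)$. ∎

## 5 The angular error and its behavior

Define
$$R(r)=\int\big(|\beta_t|^2+V(r,\cdot)/n\big)f\,ds,\qquad G(r)=B(t)^2+v^2.$$
Lemma A.1 gives $B(t)\le\|\beta_t\|+Ct$ and $\int Vf/n\ge cv^2$. It also shows that $\|r\,\partial_r\beta_t\|\le CB(t)$ and that $r\,\partial_r\log\int Vf$ is bounded. Hence
$$G(r)\le C\big(R(r)+t^2\big),\qquad|R(r')-R(r)|\le C\,|r'/r-1|\,\big(R(r)+t^2\big)\quad\text{for }\tfrac12\le r'/r\le2.\tag{13}$$

**Theorem 1 (Angular error).**

*(a) W.o.p., simultaneously for all $r\in\mathcal I^+$,*
$$|L(r)-R(r)|\le\sqrt\varepsilon\,\big(R(r)+t^2\big).$$

*(b) Fix $f$ and a curve $\gamma\in C^3$, and let $b=\frac12\Pi T''+aT'$. At any $s$ with $\kappa(s)\ne0$ and $b(s)\ne0$, uniformly in $\sigma\le q$ and $r\in\mathcal I^+$,*
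$$\mathrm{MSE}(r,s)\sim(r^2+\sigma^2)^2|b|^2+\frac1{4\sqrt\pi\,nf}\left[\frac{(d-1)\sigma^2}{r^3}A+\frac7{16}\kappa^2r\right].\tag{14}$$

*Proof.* Since $\xi\perp u$, we have $\Pi\xi=\xi+\tilde O(\sqrt t\,v)$. Lemma 2 therefore gives, w.o.p. at each center $\gamma(s)$,
$$\sin^2\angle(\hat u,T)=|\beta_t+\xi|^2+\tilde O\big(\varepsilon(|\beta_t|^2+t^2+v^2)\big).\tag{15}$$

For (a), take a product grid in $(s,r)$ of mesh $n^{-C'}$. Then (15) holds w.o.p. at all grid points. The weighted sums defining $\hat\Sigma$ are $n^C$-Lipschitz in $(s,r)$, as are $\beta_t$, $V$ and $F_r$. At grid points the total weight and the spectral gap are at least $n^{-C}$. For large $C'$ we may thus replace $r$ by a grid value, and integrals by Riemann sums, at a cost of $n^{-10}$. This is harmless because $t^2\ge n^{-4}$.

By Lemma B.1, the Riemann sum of $\langle\beta_t,\xi\rangle f$ is $\tilde O(\varepsilon G)$. By Lemmas B.1 and 3, that of $|\xi|^2f$ is $\int Vf/n+\tilde O(\varepsilon G)$. So $L-R\prec\varepsilon G$, and (13) gives (a).

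For (b), take expectations in (15) and apply Lemma 3. For a fixed $C^3$ curve we have $\beta_t=tb+o(t)$ and $|H_tT'|\to\kappa$, and $F_r/t$ is at most a constant times $\Lambda^3$. All errors are therefore $o(t^2+v^2)$. The right side of (14) is at least a positive multiple of $t^2+v^2$. ∎

Let $r_*$ minimize $\mathrm{MSE}(\cdot,s)$ over $\mathcal I$. Comparing the three terms of (14) leads to the following observations.

1. **Low noise.** If $r_0^2\ll\sigma\ll n^{-2/3}$, the two variance terms balance, and
$$r_*\sim\big(48(d-1)/7\big)^{1/4}\sqrt{\sigma/\kappa}.$$
The best radius does not depend on the sampling density. A similar insensitivity was reported in [17].

2. **Moderate noise.** If $n^{-2/3}\ll\sigma\ll n^{-1/5}$, that insensitivity is lost, and
$$r_*\sim\left(\frac{3(d-1)\sigma^2}{16\sqrt\pi\,nf|b|^2}\right)^{1/7}.$$

3. **High noise.** If $\sigma\gg n^{-1/5}$, then $r_*=o(\sigma)$ and $\mathrm{MSE}(r_*,s)\sim\sigma^4|b|^2$. The best radius lies below the noise level.

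4. **Torsion.** For a 3-D curve with torsion $\tau$, the Frenet equations give
$$|b|^2=(\kappa'/2+\kappa f'/f)^2+\kappa^2\tau^2/4.$$
Variation in curvature and in density thus contributes at the same order as torsion.

## 6 Scale selection

A curve that only has bounded curvature need not have a coefficient $b$, so we cannot substitute estimates into (14). We estimate differences of errors instead.

### 6.1 Algorithm

Let $\psi:\mathbb R^d\to[0,1]$ be a nonrandom $N$-Lipschitz weight marking the region of interest. Put $m=\lfloor n/N\rfloor$ and $\lambda=N^{-1/2}$. Split the data into one point, denoted $Y_0$, three sets $\mathcal B,\mathcal C,\mathcal E$ of size $m$, and the remaining set $\mathcal A$. A superscript indicates the set from which a quantity is computed.

1. **Noise level and centers.** Consider the radii $r=2^j\varepsilon^{-2}r_0\le4\varepsilon^{-2}q$, $j\ge0$. Let $\tilde r$ be the largest with $\lambda_{\min}(\hat\Sigma^{\mathcal C}(Y_0,r))\ge\varepsilon^4r^2$, or the smallest if none qualifies. Set
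$$\hat\sigma^2=\lambda_{\min}(\hat\Sigma^{\mathcal C}(Y_0,\tilde r)),\qquad y_i=\hat\mu^{\mathcal C}(Y_i,\tilde r)\quad(i\in\mathcal E).$$

2. **Reference fields.** The candidate radii are $r=(r_0+\hat\sigma/\Lambda)(1+1/N)^k\le q$, $k\ge0$. For each of them put $\hat t=r^2+\hat\sigma^2$ and $r_j^2=r^2+(j-1)\hat t$ for $1\le j\le N$. Define
$$p_r(y)=\sum_{j=1}^Nc_j\,\hat u^{\mathcal B}(y,r_j),\qquad c_j=(-1)^{j-1}\binom Nj.$$
At each $y_i$, orient all eigenvectors to make an acute angle with one of them.

3. **Comparisons.** For candidates $r\le r'$, set
$$D(r,r')=-D(r',r)=\frac1m\sum_{i\in\mathcal E}\psi(y_i)\Big(|\hat u^{\mathcal A}(y_i,r)-p_r(y_i)|^2-|\hat u^{\mathcal A}(y_i,r')-p_r(y_i)|^2\Big).$$

4. **Selection.** Choose
$$\hat r\in\arg\min_r\max_{r'}\big\{D(r,r')+\lambda(\hat t^{\,2}-\hat t'^{\,2})\big\},\tag{16}$$
and run PCA on the whole sample with radius $\hat r$.

Apart from $\psi$, the rule has no input other than the data. In particular it does not use $K$.

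### 6.2 Accuracy of the comparisons

Put $\rho=\sigma+r_0$ and $U_i=S_i+\sigma\langle Z_i,T(S_i)\rangle$ for $i\in\mathcal E$. The $U_i$ are independent, with density $H_{\sigma^2}f=(1+O(\sigma))f$.

**Lemma 4.** *W.o.p., $\hat\sigma^2-\sigma^2\prec\varepsilon^4\rho^2$ and $y_i-\gamma(U_i)\prec\varepsilon^4\rho$ for all $i\in\mathcal E$.*

*Proof.* W.o.p. every $|Z_i|\le\Lambda$. Each radius $r\ge\sigma/(4\varepsilon^2)$ of Step 1 is then admissible at $Y_0$ and at all $Y_i$, $i\in\mathcal E$. For these radii, (9) gives
$$\lambda_{\min}/r^2=\sigma^2/r^2+\tilde O(\varepsilon^8).$$
So radii above $2\sigma/\varepsilon^2$ fail the test, and radii in $[\sigma/(4\varepsilon^2),\sigma/(2\varepsilon^2)]$ pass it. Either the list meets this interval or it lies entirely above it. In both cases
$$\max(\sigma/4,r_0)\le\varepsilon^2\tilde r\le\max(2\sigma,r_0).$$
This proves the first claim.

Let $s$ be the foot of $Y_i$. Lemma 1 and (9) give
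$$y_i-\gamma(s)\prec\varepsilon^4\sigma+\tilde r^2+\varepsilon^{10}\tilde r\prec\varepsilon^4\rho.$$
Assumption 1 gives $s-S_i\prec\sigma$. Expanding the equation $\langle Y_i-\gamma(s),T(s)\rangle=0$ about $S_i$ then gives $s=U_i+\tilde O(\sigma^2)$. ∎

On this event the smallest candidate is $(1+O(\varepsilon))(r_0+\sigma/\Lambda)$. All pairs $(y_i,r)$ and $(y_i,r_j)$ are admissible. The foot $s_i$ of $y_i$ satisfies $|s_i-U_i|\le\varepsilon r$ for every candidate $r$.

Define $R_\psi$ like $R$, with $\psi(\gamma)f\,ds$ in place of $f\,ds$.

**Lemma 5.** *W.o.p., for all candidates $r,r'$,*
$$\big|D(r,r')-R_\psi(r)+R_\psi(r')\big|\le\frac CN\big(R(r)+t^2+R(r')+t'^2\big).$$

*Proof.* Condition on $\mathcal C$ and $Y_0$, which fixes all radii. There are $O(N\Lambda)$ candidates, so it suffices to treat one pair $r\le r'$. Put $\Gamma=G(r)+G(r')$ and $t_j=r_j^2+\sigma^2$. Then $t_j\ge t$ and $t_j=jt+\tilde O(\varepsilon^4t)$. Also $r\le r_j\prec r$, so $G(r_j)\prec G(r)$. A common change of sign at $y_i$ does not affect $D$, so we may use the signs of Lemma 2.

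*Averages.* Suppose a fixed function $h$ satisfies $\sup|h|\prec r'^2+\Gamma$ and $\int|h|\prec\Gamma$. We have $r'^2/n\le r'\,v(r')^2\le q\Gamma$. Bernstein's inequality therefore gives, w.o.p.,
$$\frac1m\sum_ih(U_i)=\int hf+\tilde O(\varepsilon\Gamma).\tag{17}$$
It also shows that every arc of length $r$ contains $\tilde O(mr)$ of the $U_i$, and hence of the $s_i$.

*Moving from $s_i$ to $U_i$.* Let $t^*\in\{t',t_1,\dots,t_N\}$. By Lemma A.1(iii), the values of $e_{t^*}-e_t$ at $s_i$ and at $U_i$ differ by at most $\varepsilon J(U_i)$, where
$$J(s)=Ct^*+\frac1\varepsilon\int_{|\theta|\le\varepsilon r}\big|(H_{t^*}-H_t)T'\big|(s+\theta)\,d\theta.$$
We have $\sup J\prec r'$ and
$$\|J\|\le Ct^*+2r\,\|(H_tQ_{t^*-t}T)'\|\le CB(t^*).$$
Thus (17) applies to $J^2$. It also applies to $|\beta_{t^*}|^2$, which controls the remainder in $e_{t^*}=T+\beta_{t^*}+O(\sqrt{t^*}\,|\beta_{t^*}|)$.

Now use Lemma 2, together with $\sum c_j=1$ and $\sum|c_j|\le2^N$. Up to vectors whose mean square over $i$ is $\tilde O(\varepsilon^2\Gamma)$,
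$$\begin{aligned}\hat u^{\mathcal A}(y_i,r)-p_r(y_i)&=(\beta_t-\tilde\beta)(U_i)+\xi_i-\tilde\xi_i,\\ \hat u^{\mathcal A}(y_i,r')-p_r(y_i)&=(\beta_{t'}-\tilde\beta)(U_i)+\xi_i'-\tilde\xi_i.\end{aligned}\tag{18}$$
Here $\tilde\beta=\sum c_j\beta_{t_j}$ and $\tilde\xi_i=\sum c_j\xi^{\mathcal B}(y_i,r_j)$. The terms $\xi_i,\xi_i'$ are given by (10) on $\mathcal A$, with radii $r,r'$.

*The random terms.* Condition also on $\mathcal E$, and apply Lemma B.1 with weights $\omega_i=\psi(y_i)/m$. Each term on the right of (18) has squared norm $\tilde O(\Gamma)$. Expand the squares in $D$.

The two copies of $|\tilde\xi_i|^2$ cancel. Every product of a $\beta$ term with a $\xi$ term contributes $\tilde O(\varepsilon\Gamma)$. So do the products of $\tilde\xi$ with $\xi$ and $\xi'$, as we see by conditioning on $\mathcal B$. By Lemma 3 with $s'=U_i$, and (17) applied to $F_r^2$,
$$\sum_i\omega_i|\xi_i|^2=\sum_i\omega_i\frac{V(r,s_i)}{|\mathcal A|}+\tilde O(\varepsilon\Gamma).$$
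The same holds for $\xi'$.

Since $H_tT'$ is $C/\sqrt t$-Lipschitz, $V(r,s_i)=V(r,U_i)+\tilde O(\varepsilon nv^2)$. Moreover $\psi(y_i)=\psi(\gamma(U_i))+O(\varepsilon)$ and $n/|\mathcal A|=1+O(1/N)$. A last use of (17) yields
$$D(r,r')=R_\psi(r)-R_\psi(r')-2\int\langle\beta_t-\beta_{t'},\tilde\beta\rangle\,\psi(\gamma)f+O\Big(\frac{R(r)+R(r')}N\Big)+\tilde O(\varepsilon\Gamma).$$

*The error of the reference.* By Lemma A.1(iv), replacing each $t_j$ by $jt$ in $\tilde\beta$ changes the integral by $\tilde O(\varepsilon\Gamma)$. Lemma A.2 bounds the resulting integral by $C\Gamma/N$. The claim follows from (13). ∎

### 6.3 Performance of the selected scale

**Theorem 2 (Optimality).** *Each of the following holds with probability at least $1-e^{-c\log^2n}$ for large $n$, uniformly in $0\le\sigma\le q$.*

*(a) Let $\psi\equiv1$. Uniformly over all curves and densities of Section 2,*
$$L(\hat r)\le(1+C\lambda)\inf_{r\in\mathcal I}\big\{L(r)+\lambda(r^2+\sigma^2)^2\big\},\qquad\lambda\le(\log n)^{-1/6}.$$

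*(b) Let $\psi\equiv1$ and fix $(\gamma,f)$. Unless $\gamma$ is a convex plane curve with $f^2\kappa$ constant, there is a constant $C_{\gamma,f}$ such that*
$$L(\hat r)\le(1+C_{\gamma,f}\lambda)\inf_{r\in\mathcal I}L(r).$$

*(c) Fix $f$, a curve $\gamma\in C^3$, and a point $s_0$ with $\kappa(s_0)\ne0$ and $b(s_0)\ne0$. Let $y_0$ be any given point within $N^{-1/4}/2$ of $\gamma(s_0)$, and take $\psi(y)=(1-N^{1/4}|y-y_0|)_+$. Then the function $\mathrm{MSE}(\cdot,s_0)$, evaluated at $\hat r$, satisfies*
$$\mathrm{MSE}(\hat r,s_0)\le(1+o(1))\inf_{r\in\mathcal I}\mathrm{MSE}(r,s_0).$$

*Proof.* We begin with a general remark. Suppose that, for some $\Phi>0$ and $\eta<1$, the expression in braces in (16) always differs from $\Phi(r)-\Phi(r')$ by at most $\eta(\Phi(r)+\Phi(r'))$. Let $r^\circ$ be a candidate minimizing $\Phi$. The maximum in (16) is at most $2\eta\Phi(r^\circ)$ at $r^\circ$, and hence also at $\hat r$. Taking $r'=r^\circ$ there gives
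$$\Phi(\hat r)\le\frac{1+3\eta}{1-\eta}\,\Phi(r^\circ).\tag{19}$$

(a) By Lemmas 4 and 5, the remark applies with $\Phi=R+\lambda t^2$ and $\eta=C\lambda$. Every $r\in\mathcal I$ is within a factor $1+O(1/N)$ of a candidate, so (13) gives $\Phi(r^\circ)\le(1+C\lambda)\inf_{\mathcal I}\Phi$. By Theorem 1(a), $L+\lambda t^2=(1+O(\lambda))\Phi$ on $\mathcal I^+$. This proves (a).

(b) Suppose first that $\liminf_{t\to0}\|\beta_t\|/t>0$. By Theorem 1(a), $L(r)$ is then at least a positive multiple of $t^2$ on $\mathcal I$, and (b) follows from (a).

Otherwise $\|\beta_t\|/t\to0$ along a sequence, and $B(t)/t$ is bounded along it. Fatou's lemma, applied to the Fourier series of $T$, shows that $T''\in L^2$. Then $\beta_t/t\to b$ in $L^2$, so $b=0$ almost everywhere.

The field $k=f^2T'$ is therefore absolutely continuous and normal to the curve, with $\Pi k'=2f^2b=0$. Hence $|k|=f^2\kappa$ is constant. It is nonzero because the curve is closed. The unit normal $\mathbf n=k/|k|$ satisfies $T'=\kappa\mathbf n$ and $\mathbf n'=-\kappa T$, so the plane spanned by $T$ and $\mathbf n$ is fixed. A simple closed plane curve with continuous nonvanishing curvature is convex. This is the excluded case.

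(c) Let $\Phi_0(r)$ be the right side of (14) at $s_0$, and let $\bar\psi=\int\psi(\gamma)f\ge cN^{-1/4}$. The support of $\psi(\gamma)$ shrinks to $s_0$. By continuity of $b$, $\kappa$ and $f$, we have $R_\psi=(1+o(1))\bar\psi\Phi_0$ uniformly in $r$. Also $R+t^2$ is at most a constant multiple of $\Phi_0$.

Since $\lambda=o(\bar\psi)$, Lemma 5 shows that (19) holds with $\Phi=\bar\psi\Phi_0$ and $\eta=o(1)$. The derivative $r\,\partial_r\log\Phi_0$ is bounded, so restricting to candidates costs a factor $1+O(1/N)$. Theorem 1(b) completes the proof. ∎

## 7 Conclusions

For Gaussian-weighted local PCA on a curve, the angular error has an explicit asymptotic form at radii both above and below the noise level. The best radius can be matched from the data with leading constant one, and bounded curvature is enough regularity for this.

The optimality is among radii for this estimator. On smoother curves, higher-order fits such as those of [1] can be more accurate. The constants of the algorithm were chosen to keep the proofs short, the proved convergence is slow, and we make no claim about small samples. Fixed noise levels, hard neighborhoods, and manifolds of higher dimension are not covered.

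## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 47:177–204, 2019.

[2] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207:425–517, 2017.

[3] J. Chen, R. Li, and Z. Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171, 2026.

[4] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.*, 89:1314–1328, 1994.

[5] V. Divol. Minimax adaptive estimation in manifold inference. *Electron. J. Statist.*, 15, 2021. arXiv:2001.04896.

[6] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39:1608–1632, 2011.

[7] D. N. Kaslovsky and F. G. Meyer. Non-asymptotic analysis of tangent space perturbation. *Information and Inference*, 3:134–187, 2014.

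[8] W. Härdle, J. S. Marron, and M. P. Wand. Bandwidth choice for density derivatives. *J. Roy. Statist. Soc. B*, 52:223–232, 1990.

[9] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33:1060–1077, 2005.

[10] C. Lacour, P. Massart, and V. Rivoirard. Estimator selection: a new method with applications to kernel density estimation. *Sankhya A*, 79:298–335, 2017.

[11] M. Meilă and H. Zhang. Manifold learning: what, how, and why. arXiv:2311.03757, 2023.

[12] N. J. Mitra, A. Nguyen, and L. Guibas. Estimating surface normals in noisy point cloud data. *Int. J. Comput. Geom. Appl.*, 14:261–276, 2004.

[13] A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.*, 65:1067–1144, 2012.

[14] C. J. Stone. An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.*, 12:1285–1297, 1984.

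[15] J. W. Tukey. *Exploratory Data Analysis*. Addison-Wesley, 1977.

[16] H. Tyagi, E. Vural, and P. Frossard. Tangent space estimation for smooth embeddings of Riemannian manifolds. *Information and Inference*, 2:69–114, 2013.

[17] R. Unnikrishnan, J.-F. Lalonde, N. Vandapel, and M. Hebert. Scale selection for the analysis of point-sampled curves: extended report. Technical Report CMU-RI-TR-06-25, Carnegie Mellon University, 2006.

## Appendix A: Gaussian smoothing of the tangent

**Lemma A.1.** *For $0<t\le c$:*

1. *(i) $B(t)$ is nondecreasing, $B(t)/t$ is nonincreasing, and $B(t)\ge ct$. Moreover $t\|(H_tT)''\|\le2B(t)$, $\|H_tT'\|\ge c$ and $\big|t\,\partial_t\|H_tT'\|^2\big|\le C$.*
2. *(ii) Pointwise, $Q_tT$, $t(H_tT)''$ and $\langle T,H_tT'\rangle$ are $O(\sqrt t)$. Moreover $\beta_t=-Q_tT+O(t)$, $|M_t|=1+O(t)$ and $e_t=T+\beta_t+O(\sqrt t\,|\beta_t|)$.*
3. *(iii) Almost everywhere, $e_t'=H_tT'+O(\sqrt t)$.*
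4. *(iv) $\|\beta_t\|+t\|\partial_t\beta_t\|\le CB(t)$.*

*Proof.* At frequency $\omega\in(2\pi/\ell)\mathbb Z$, the operator $H_t$ multiplies by $e^{-x}$, where $x=t\omega^2/2$. The operator $\partial_sH_t$ has norm at most $t^{-1/2}$ on both $L^2$ and $L^\infty$.

(i) The function $1-e^{-x}$ is increasing and concave, and it dominates $xe^{-x}$. This gives the monotonicity claims and both upper bounds. The lower bounds hold because $\int T=0$, $\|T\|^2=\ell$ and $H_tT=T+O(\sqrt t)$.

(ii) The first two bounds follow from $|T'|\le K$. We also have $\langle T(s),T(s+\theta)\rangle=1+O(\theta^2)$ and $\langle T(s),T'(s+\theta)\rangle=O(|\theta|)$. Averaging against $\phi_t$ gives the third bound and $M_t=(1+O(t))T+\beta_t$. The remaining claims follow.

(iii) Since $a$ is Lipschitz, $M_t'=H_tT'+O(\sqrt t)$. Now use $e_t'=(I-e_te_t^\top)M_t'/|M_t|$ and (ii).

(iv) The bound on $\|\beta_t\|$ follows from (i) and (ii). Also
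$$\partial_t\beta_t=\Pi\big[\tfrac12(H_tT)''+aH_tT'+\tfrac12ta(H_tT')''\big],$$
which has norm at most $B(t)/t+C$. ∎

**Lemma A.2 (Near orthogonality).** *Let $0<t\le t'\le N^{-6}$, and let $\psi$ be as in Section 6.1. Then*
$$\left|\int\Big\langle\beta_t-\beta_{t'},\ \sum_{j=1}^Nc_j\beta_{jt}\Big\rangle\psi(\gamma)f\,ds\right|\le\frac CN\,B(t)B(t').$$

*Proof.* Write $H=H_t$ and $Q=Q_t$. We have $\sum c_jx^j=1-(1-x)^N$ and $\sum jc_jx^j=Nx(1-x)^{N-1}$. Since $H_{jt}=H^j$ and $\Pi T=0$,
$$\sum_jc_j\beta_{jt}=-\Pi Q^NT+Nt\,a\,\Pi\,(HQ^{N-1}T)'.$$
The second term has norm at most $CN\sqrt t\,B(t)\le CB(t)/N$. Its contribution is acceptable because $\|\beta_t-\beta_{t'}\|\le CB(t')$.

For the first term, write $\beta_t-\beta_{t'}=\Pi Hh_1+a\Pi Hh_2$, where
$$h_1=Q_{t'-t}T,\qquad h_2=(t-t'H_{t'-t})T'.$$
Both have norm at most $CB(t')$. Let $\Omega$ be multiplication by $\psi(\gamma)f\Pi$ or by $\psi(\gamma)fa\Pi$. These matrix functions are bounded by $C$ and are $CN$-Lipschitz. Since
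$$\langle\Omega Hh_i,Q^NT\rangle=\langle Q^{N-1}\Omega Hh_i,QT\rangle,$$
it suffices to show that $\|Q^{N-1}\Omega H\|\le C/N$.

The commutator of $H$ and $\Omega$ is
$$([H,\Omega]h)(s)=\int\big(\Omega(s+\theta)-\Omega(s)\big)h(s+\theta)\phi_t(\theta)\,d\theta,$$
so $\|[H,\Omega]\|\le CN\sqrt t$. As $\|Q\|\le1$, we get $\|[Q^{N-1},\Omega]\|\le CN^2\sqrt t\le C/N$. Finally,
$$\|Q^{N-1}H\|\le\max_{0\le x\le1}x(1-x)^{N-1}\le1/N.\qquad∎$$

## Appendix B: Concentration of the averaged perturbation

We use Talagrand's inequality in the following form [9]. Let $X_i$ be independent centered vectors in a finite-dimensional Hilbert space, with $\|X_i\|\le b_0$. Put $X=\|\sum X_i\|$ and $\varsigma^2=\sup_{\|h\|\le1}\sum\mathbb E\langle h,X_i\rangle^2$. Then for $x\ge1$, with probability at least $1-2e^{-x}$,
$$|X-\mathbb EX|\le C\Big(\sqrt{x(\varsigma^2+b_0\mathbb EX)}+b_0x\Big).\tag{20}$$

**Lemma B.1.** *Let $(y_j,r)$ be finitely many fixed admissible pairs, with weights $\omega_j\ge0$. Suppose that the feet in any arc of length $r$ have total weight $\tilde O(r)$. Write $\|h\|_\omega^2=\sum\omega_j|h_j|^2$, and let $\xi=(\xi(y_j,r))_j$ be computed from a sample of size $n'$, where $n\prec n'\le n$. Then for every fixed $h$, w.o.p.,*
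$$\langle h,\xi\rangle_\omega\prec\varepsilon v\|h\|_\omega,\qquad\|\xi\|_\omega^2-\mathbb E\|\xi\|_\omega^2\prec\varepsilon v^2.$$
*Moreover $\mathbb E\|\xi\|_\omega^2\prec v^2$.*

*Proof.* Restrict each $\chi_j$ to its window and recenter it. By Section 3.2, this changes $\xi$ negligibly, both w.o.p. and in mean square.

One observation lies in the windows of centers of total weight $\tilde O(r)$. Hence $\|\chi\|_\omega^2\prec r\zeta^2/r^4=nv^2$, and $\mathbb E\|\xi\|_\omega^2\prec v^2$. Apply Cauchy–Schwarz over those centers only. Since each window has probability $\tilde O(r)$, we obtain
$$\mathbb E\langle h,\chi\rangle_\omega^2\prec nv^2r\,\|h\|_\omega^2.$$

The summands $X_i=\chi(Y_i)/n'$ thus have $b_0\prec v/\sqrt n\le v\sqrt r$ and $\varsigma^2\prec rv^2$. Bernstein's inequality gives the first claim.

Taking $x=\Lambda^2$ in (20) gives $\|\xi\|_\omega-\mathbb E\|\xi\|_\omega\prec r^{1/4}v\le\varepsilon v$ w.o.p. Integrating the tail in (20) gives $\operatorname{Var}\|\xi\|_\omega\prec\varepsilon^2v^2$. Together these prove the second claim. ∎
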